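\documentclass[11pt]{article}
\usepackage[top=0.8in,bottom=1in,left=1in,right=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Adaptive Output Synchronization of Bounded Solutions\\ in Diffusively Coupled Systems Without Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the adaptive law that raises each link weight of a network at a rate proportional to the squared output difference across the link. We begin with compartmental ODEs on a fixed, connected, undirected graph. The nodes share an input matrix $B$ and an output matrix $C$, but may have different, time-varying vector fields, locally bounded uniformly in time. We prove that the outputs synchronize along every solution with bounded states, for all such vector fields, if and only if $C$ annihilates each eigenvector of $BC$ whose eigenvalue lies on the imaginary axis. No passivity, minimum phase or relative degree hypothesis is needed, and for scalar outputs every $B\ne0$ qualifies. The weights may grow without bound, and we find their exact worst-case growth exponent. For two classes of agents, of relative degree one and two, we replace the boundedness hypothesis with a finite gain condition. We then show that the eigenvector condition also homogenizes the outputs of bounded classical solutions of reaction-diffusion PDEs with Neumann boundary conditions, provided that the Jordan blocks of $BC$ at zero have size at most two. Networks of Lorenz systems and of pendula serve as examples.
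\end{abstract}

\section{Introduction}

Whether diffusive coupling synchronizes a group of oscillators, machines or reacting compartments depends on the strength of the coupling \cite{hale}. The strength required is determined by the dynamics of all the nodes and by the whole graph, neither of which is known to an individual node. It is therefore natural to let each link tune its own weight from the disagreement that it observes.

Link-based update laws were analyzed in \cite{delellis,yu} for identical nodes under one-sided Lipschitz conditions. In \cite{shafi}, Shafi and Arcak treated nodes $\dot x_i=f(x_i)+Bu_i$, $y_i=Cx_i$, coupled through their outputs only. They proved that bounded solutions synchronize in output if the Jacobian $J$ of $f$ satisfies the incremental output feedback passivity condition
\begin{equation}\label{ofp}
PJ(x)+J(x)^TP\le\theta C^TC,\qquad PB=C^T,\qquad P=P^T>0,
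\end{equation}
on a convex set containing the trajectories, and they gave a PDE counterpart. In \cite{kim}, Kim and De Persis allowed general incremental storage functions and rejected disturbances by adding internal models. For nonidentical nodes, strong static coupling yields approximate synchrony \cite{panteley,leeshim}. The funnel coupling of \cite{funnel} achieves exact output synchrony, with prescribed transients, for nonidentical nodes of relative degree one whose input gains are known and invertible. On directed graphs, adaptive protocols designed from a linear agent model were given in \cite{li}. The recent observer-based protocols of \cite{stoorvogel} bring identical linear minimum phase agents with bounded disturbances to within a prescribed tolerance of synchrony.

In this note, we keep the update law of \cite{shafi} and identify exactly what it needs in order to synchronize bounded solutions. The Jacobian inequality in (\ref{ofp}) can be deleted, the nodes need not be identical, and $PB=C^T$ can be weakened to an eigenvector condition on $BC$. If that condition fails, then synchronization fails on every connected graph, already for $f=0$. We also show that the weights and the integrated squared error are $O(t^{\nu/(\nu+2)})$, where $\nu$ is the size of the largest Jordan block of $BC$ at zero ($\nu=1$ if there is none), and that this exponent is attained on every connected graph. Next, we give two classes of agents for which a finite gain condition replaces boundedness. Finally, for $\nu\le2$, we prove the sufficiency part for reaction-diffusion PDEs.

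These results differ from the earlier ones in several respects. Unlike \cite{shafi,kim}, the main theorem uses no storage function and no internal model. Unlike \cite{funnel}, it allows $CB$ to be singular or zero. Unlike \cite{stoorvogel}, it gives exact output synchronization of nonlinear, nonidentical and possibly nonminimum phase agents, with no observer. To our knowledge, it is the first characterization of the pairs $(B,C)$ for which this law synchronizes all bounded solutions. On the other hand, we treat only undirected graphs, and the main theorem assumes bounded states, as do those of \cite{shafi,kim}. The weights may diverge, a phenomenon familiar from the single-plant version of the law \cite{byrnes,polderman}. Our proof combines the classical device of freezing slowly varying coefficients \cite{desoer} with an inequality of Landau--Kolmogorov type. It yields a pointwise bound on each link that is unaffected by the sizes of the other weights.

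\section{Compartmental ODEs}

Fix a connected, undirected graph $\mathcal G$ on $N\ge2$ nodes, and attach to node $i$ the system:
\begin{equation}\label{sys}
\dot x_i=f_i(t,x_i)+Bu_i,\qquad y_i=Cx_i,\qquad u_i=\sum_{j=1}^Nk_{ij}\,(y_j-y_i),
\end{equation}
where $x_i\in\R^n$, $B\in\R^{n\times p}$ and $C\in\R^{p\times n}$. Each $f_i$ is measurable in $t$, continuous in $x_i$, and bounded on $[0,\infty)\times\mathcal X$ for every bounded set $\mathcal X$. Pairs that are not linked have $k_{ij}=0$. On a link, the weight $k_{ij}=k_{ji}$ starts from any real value and obeys:
\begin{equation}\label{update}
\dot k_{ij}=\gamma_{ij}\,|y_i-y_j|^2,\qquad \gamma_{ij}=\gamma_{ji}>0,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Solutions are understood in the sense of Carath\'eodory. We call a solution \emph{bounded} if it is defined on $[0,\infty)$ and the states $x_i$ are bounded. This places no restriction on the weights.

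We write $\bar y$ for the average of the $y_i$, set $\tilde y_i:=y_i-\bar y$, and drop the node index to denote stacked vectors. For link weights $a=(a_{ij})$, the Laplacian $L(a)$ is given by $(L(a)\phi)_i=\sum_ja_{ij}(\phi_i-\phi_j)$. Connectivity provides a constant $\lambda_*>0$ such that:
\begin{equation}\label{conn}
\lambda_*|\tilde y|^2\le\sum_{\text{links}}|y_i-y_j|^2\le N|\tilde y|^2.
\end{equation}
We use $a_+:=\max\{a,0\}$. The letters $c$ and $\alpha$ stand for positive constants that are independent of time and may change from line to line.

Define
\[
A:=BC,\qquad \nu:=\min\{m\ge1:\ \ker A^m=\ker A^{m+1}\}.
\]
Our only structural requirement is the following:

\begin{assumption}\label{eig}
If $Av=\iu\omega v$ with $\omega\in\R$ and $v\in\mathbb C^n$, then $Cv=0$. Equivalently, $\ker A=\ker C$ and $A$ has no nonzero eigenvalue on the imaginary axis.
\end{assumption}

\begin{theorem}\label{odethm}
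For the network (\ref{sys})-(\ref{update}), the following statements hold.

(i) Under Assumption \ref{eig}, every bounded solution satisfies $\tilde y(t)\to0$ as $t\to\infty$. Moreover, there is a constant $c$, depending on the solution, such that for every link and all $t\ge0$:
\begin{align}
|k_{ij}(t)|\,|y_i(t)-y_j(t)|^\nu&\le c,\label{edge}\\
|k_{ij}(t)|+\int_0^t|\tilde y(s)|^2ds&\le c\,(1+t)^{\nu/(\nu+2)}.\label{rate}
\end{align}

(ii) If Assumption \ref{eig} fails, then for $f_1=\cdots=f_N=0$ and any initial weights there is a bounded solution with $\inf_{t\ge0}|\tilde y(t)|>0$.

(iii) If Assumption \ref{eig} holds and $C\ne0$, then there are bounded continuous functions $f_i=f_i(t)$ and a bounded solution for which $\max_{i,j}k_{ij}(t)$ and $\int_0^t|\tilde y|^2ds$ are both at least $\alpha\,t^{\nu/(\nu+2)}$ for all large $t$. \hfill$\Box$
\end{theorem}

\noindent{\bf Proof of Theorem \ref{odethm}:}
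(i) We start with an estimate for a single mode. Suppose that $\lambda>0$ and that
\begin{equation}\label{mode}
\dot\zeta=-\lambda A\zeta+w,\qquad|\zeta|\le R,\qquad|w|\le R
\end{equation}
on $[t-1,t+1]$. We claim that, with $c$ depending only on $B$ and $C$:
\begin{equation}\label{landau}
|C\zeta(t)|\le cR\lambda^{-1/\nu}.
\end{equation}
This is clear for $\lambda\le1$, so let $\lambda>1$. By Assumption \ref{eig}, $\R^n=E_1\oplus E_2\oplus E_0$, where the three subspaces are $A$-invariant and correspond to the eigenvalues with positive real part, those with negative real part, and zero. Subscripts $1,2,0$ will denote components in this decomposition. Variation of constants from the two ends of the interval gives:
\[
\zeta_1(t)=e^{-\lambda A}\zeta_1(t-1)+\int_0^1e^{-\lambda As}w_1(t-s)\,ds,\qquad
\zeta_2(t)=e^{\lambda A}\zeta_2(t+1)-\int_0^1e^{\lambda As}w_2(t+s)\,ds.
\]
On the respective subspaces, the exponentials in the integrands have norm at most $ce^{-\alpha\lambda s}$. Hence $|\zeta_1(t)|+|\zeta_2(t)|\le cR/\lambda$.

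On $E_0$ we have $A^\nu=0$, so $\pi(s):=e^{-\lambda As}\zeta_0(t)$ is a polynomial of degree less than $\nu$. Let $h:=\lambda^{1/\nu-1}$, and note that $h\le1\le\lambda h$. For $0\le s\le h$:
\[
|\pi(s)-\zeta_0(t+s)|\le\int_0^s\big|e^{-\lambda A\tau}w_0(t+s-\tau)\big|\,d\tau\le cRh(\lambda h)^{\nu-1}=cR.
\]
Thus $|\pi|\le cR$ on $[0,h]$. Rescaling to $[0,1]$ and using the equivalence of norms on polynomials of degree less than $\nu$, we get $|\pi'(0)|\le cR/h$. Since $\pi'(0)=-\lambda A\zeta_0(t)$, this says that $|A\zeta_0(t)|\le cR\lambda^{-1/\nu}$. The three components together give $|A\zeta(t)|\le cR\lambda^{-1/\nu}$, and (\ref{landau}) follows because $\ker A=\ker C$.

We also need a property of Laplacian eigenvectors. If the weights $a$ are nonnegative, $L(a)e=\lambda e$ and $|e|=1$, then:
\begin{equation}\label{cut}
a_{ij}\,|e_i-e_j|\le\sqrt N\,\lambda.
\end{equation}
To see this, suppose $e_i>e_j$ and sum the eigenvalue equation over $\mathcal S:=\{l:e_l\ge e_i\}$. The links inside $\mathcal S$ cancel and every remaining term is nonnegative, so
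\[
a_{ij}(e_i-e_j)\le\sum_{l\in\mathcal S,\ m\notin\mathcal S}a_{lm}(e_l-e_m)=\lambda\sum_{l\in\mathcal S}e_l\le\sqrt N\,\lambda.
\]

Now take a bounded solution and let $\kappa_{ij}(t):=k_{ij}(t)-k_{ij}(0)\ge0$. Fix $t_0\ge1$, freeze the Laplacian at $L_0:=L(\kappa(t_0))$, and rewrite (\ref{sys}) on $[t_0-1,t_0+2]$ as:
\[
\dot x=-(L_0\otimes A)x+w,\qquad w:=f(t,x)+\big(L(\kappa(t_0)-k(t))\otimes A\big)x.
\]
Because $y$ is bounded, so is $\dot k$, and $|\kappa_{ij}(t_0)-k_{ij}(t)|\le|k_{ij}(0)|+2\sup\dot k_{ij}$ on this interval. Therefore $|x|\le R$ and $|w|\le R$ there, with $R$ independent of $t_0$.

Let $e^1,\dots,e^N$ be orthonormal eigenvectors of $L_0$, with eigenvalues $\lambda_m\ge0$. Each $\zeta^m:=\sum_ie^m_ix_i$ satisfies an equation of the form (\ref{mode}) with $\lambda=\lambda_m$. Setting $\eta^m:=C\zeta^m$, we have $y_i=\sum_me_i^m\eta^m$, and (\ref{landau}) gives:
\begin{equation}\label{eta}
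|\eta^m(t)|\le c\lambda_m^{-1/\nu}\qquad\text{for }t\in[t_0,t_0+1],\text{ whenever }\lambda_m>0.
\end{equation}
Here and below, $c$ does not depend on $t_0$. If $\kappa_{ij}(t_0)>0$, then (\ref{cut}) shows that
\[
|e_i^m-e_j^m|\le c\min\Big\{1,\frac{\lambda_m}{\kappa_{ij}(t_0)}\Big\}\le c\Big(\frac{\lambda_m}{\kappa_{ij}(t_0)}\Big)^{1/\nu}.
\]
Modes with $\lambda_m=0$ thus contribute nothing to $y_i-y_j$. For the others, the powers of $\lambda_m$ cancel against (\ref{eta}):
\[
|y_i(t_0)-y_j(t_0)|\le\sum_m|e_i^m-e_j^m|\,|\eta^m(t_0)|\le c\,\kappa_{ij}(t_0)^{-1/\nu}.
\]
It follows that $\kappa_{ij}|y_i-y_j|^\nu$ is bounded on $[1,\infty)$, and by continuity on $[0,\infty)$. This proves (\ref{edge}). Substituting the bound in (\ref{update}), we obtain:
\[
\frac{d}{dt}\kappa_{ij}^{1+2/\nu}=\Big(1+\frac2\nu\Big)\gamma_{ij}\big(\kappa_{ij}|y_i-y_j|^\nu\big)^{2/\nu}\le c.
\]
Since $\kappa_{ij}(t)=\gamma_{ij}\int_0^t|y_i-y_j|^2ds$, this and (\ref{conn}) prove (\ref{rate}).

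Next, we show that $y$ is uniformly continuous, although $\dot y$ need not be bounded. Let $0<\delta\le1$. If $\lambda_m\ge1/\delta$, then (\ref{eta}) gives $|\eta^m(t_0+\delta)-\eta^m(t_0)|\le c\delta^{1/\nu}$. If $\lambda_m<1/\delta$, the same bound holds because, on $[t_0,t_0+1]$,
\[
|\dot\eta^m|\le c\,(1+\lambda_m|\eta^m|)\le c\,\delta^{1/\nu-1}.
\]
Hence $|y(t_0+\delta)-y(t_0)|\le c\delta^{1/\nu}$ for every $t_0\ge1$.

Now consider any link. If $k_{ij}\to\infty$, then $y_i-y_j\to0$ by (\ref{edge}). Otherwise $|y_i-y_j|^2$ is integrable and uniformly continuous, and it tends to zero by Barbalat's Lemma \cite{khalil}. By (\ref{conn}), $\tilde y\to0$.

\smallskip
(ii) For the rest of the proof, fix a unit vector $\phi\in\R^N$ whose entries are distinct and sum to zero. Suppose $Av=\iu\omega v$ and $Cv\ne0$. If $\omega=0$, we may take $v$ real. The constant state $x=\phi\otimes v$ then solves (\ref{sys}), and $|\tilde y|=|Cv|>0$.

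If $\omega\ne0$, the real and imaginary parts of $v$ span an invariant plane on which $A$, and hence $C$, is injective. We obtain a solution $x=\re(a\otimes v)$, $a(t)\in\mathbb C^N$, by solving (\ref{update}) together with
\[
\dot a=-\iu\omega L(k)a,\qquad a(0)=\phi.
\]
Since $L(k)$ is a real symmetric Laplacian, the identities $|a|=1$ and $\sum_ia_i=0$ are preserved. The solution is therefore global and bounded, and $|\tilde y|=|y|$ is bounded away from zero.

\smallskip
(iii) Take nonnegative initial weights, and write $L=L(k)$ and $\Lambda:=\sum_{\text{links}}k_{ij}$, with $\Lambda(0)\ge1$. We will prescribe a bounded $x$ in terms of the weights, solve (\ref{update}), and define $f(t):=\dot x+(L\otimes A)x$. What must be checked is that $f$ is bounded and that $\Lambda(t)\ge\alpha t^{\nu/(\nu+2)}$ for large $t$. The bound on the integral then follows from (\ref{update}) and (\ref{conn}).

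If $\nu=1$, choose $v$ with $Cv\ne0$ and let $x=\Lambda^{-1}\phi\otimes v$. Then $f$ is bounded, because $\|L\|\le2\Lambda$ and $\dot\Lambda$ is bounded. Moreover, $\frac{d}{dt}\Lambda^3$ is a positive constant.

If $\nu\ge2$, choose $v$ with $A^\nu v=0\ne A^{\nu-1}v$. Then $CA^{\nu-1}v=0\ne CA^{\nu-2}v$ by Assumption \ref{eig}. Introduce a phase $\vartheta$ with $\dot\vartheta=\omega:=\Lambda^{1-1/\nu}$, and let:
\[
x=\re\Big(e^{\iu\vartheta}\sum_{m=0}^{\nu-1}X_m\Big),\qquad X_m:=\iu^m\omega^{-m-1}(L^m\phi)\otimes(A^mv).
\]
As a function of the weights, $X_m$ is smooth and homogeneous of degree $(m+1)/\nu-1\le0$. It is therefore bounded, along with its gradient, on $\{k\ge0,\ \Lambda\ge1\}$. Thus $x$, $\dot k$ and $\dot X_m$ are bounded, and $(k,\vartheta)$ exists for all time. Since $(L\otimes A)X_m=-\iu\omega X_{m+1}$ and $X_\nu=0$, the sum defining $f$ telescopes:
\[
f=\re\Big(e^{\iu\vartheta}\Big(\iu\,\phi\otimes v+\sum_{m=0}^{\nu-1}\dot X_m\Big)\Big),
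\]
which is bounded.

The entries of $\phi$ are distinct, so $\phi^TL\phi\ge\alpha\Lambda$, and Jensen's inequality gives $|L^m\phi|\ge\phi^TL^m\phi\ge(\alpha\Lambda)^m$. In $y=\tilde y$, the term $m=\nu-1$ vanishes. The term $m=\nu-2$ has norm at least $\alpha\Lambda^{-1/\nu}|\cos\chi|$, where $\chi:=\vartheta+(\nu-2)\pi/2$. The remaining terms have norm at most $c\Lambda^{-2/\nu}$. As $\dot\Lambda\ge\alpha|\tilde y|^2$, we conclude that:
\[
\frac{d}{dt}\Lambda^{1+2/\nu}\ge\alpha\cos^2\chi-c\,\Lambda(0)^{-2/\nu},
\]
with $\alpha$ and $c$ independent of the initial weights. Because $\dot\chi\ge1$ is nondecreasing, the second mean value theorem gives $|\int_0^t\cos2\chi\,ds|\le1$, whence $\int_0^t\cos^2\chi\,ds\ge(t-1)/2$. Taking $\Lambda(0)$ large completes the proof. \hfill$\Box$
\smallskip

\begin{remark}\label{compare}
If $PB=C^T$ with $P=P^T>0$, then $A=P^{-1}C^TC$ is diagonalizable with nonnegative eigenvalues, and $\ker A=\ker C$. Theorem \ref{odethm} therefore contains \cite[Theorem 1]{shafi}. More generally, Assumption \ref{eig} holds whenever $B$ has full column rank and $CB$ has no nonzero imaginary eigenvalue, which allows $CB=0$. For $p=1$ it holds for every $C$ and every $B\ne0$, with $\nu\le2$. The assumption does not imply boundedness, as it even allows $CB<0$. What it guarantees is that a solution can fail to synchronize only by having unbounded states. \hfill$\Box$
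\end{remark}

\begin{remark}
Bounded weights can be recovered with a dead zone, as in $\lambda$-tracking \cite{ryan}. Replace (\ref{update}) with $\dot k_{ij}=\gamma_{ij}(|y_i-y_j|-\epsilon)_+^2$, $\epsilon>0$, and consider a bounded solution under Assumption \ref{eig}. The proofs of (\ref{edge}) and of uniform continuity used only that $\dot k$ is nonnegative and bounded, so both remain valid. By (\ref{edge}), a weight can increase only while it is below $c\epsilon^{-\nu}$. The weights are thus bounded, and Barbalat's Lemma gives $\limsup_{t\to\infty}|y_i-y_j|\le\epsilon$ on every link. \hfill$\Box$
\end{remark}

We now turn to agents for which boundedness need not be assumed. Let node $i$ have an internal state $z_i$ with $\dot z_i=q_i(t,x_i)$, and let all the outputs obey the same one of the following two models:
\begin{align}
\dot y_i&=g_i(t,x_i)+Du_i,& x_i&=(z_i,y_i),& &-D\text{ Hurwitz},\label{first}\\
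\ddot y_i+d\dot y_i&=g_i(t,x_i)+u_i,& x_i&=(z_i,y_i,\dot y_i),& &d>0.\label{second}
\end{align}
The functions $q_i$ and $g_i$ are measurable in $t$, continuous in $x_i$, and bounded in norm by $c(1+|x_i|)$. The input $u_i$ is still that of (\ref{sys})-(\ref{update}), so no velocities are measured in (\ref{second}). For a single plant, high-gain adaptation in the damped relative degree two case goes back to \cite{corless,townley}. Let $\tilde g_i(t)$ be the deviation of $g_i(t,x_i(t))$ from its average over the nodes.

\begin{assumption}\label{gain}
For each solution, with maximal interval of existence $[0,t_f)$, there are constants $a,b\ge0$ such that $|\tilde g(t)|\le a+b\max_{0\le s\le t}|\tilde y(s)|$ for all $t<t_f$.
\end{assumption}

The gain $b$ need not be small or known. Remark \ref{verify} below gives conditions on the agents that imply this assumption.

\begin{theorem}\label{globalthm}
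Consider agents of the form (\ref{first}) or (\ref{second}) satisfying Assumption \ref{gain}. Then every maximal solution exists for all $t\ge0$ and satisfies $\tilde y(t)\to0$. The bounds (\ref{edge})-(\ref{rate}) hold with $\nu=1$ for (\ref{first}) and $\nu=2$ for (\ref{second}). If the solution also satisfies
\begin{equation}\label{l2}
\int_0^t|\tilde g|^2ds\le a'+b'\int_0^t|\tilde y|^2ds\qquad\forall t\ge0
\end{equation}
for some constants $a',b'$, then all the weights converge to finite limits. \hfill$\Box$
\end{theorem}

\noindent{\bf Proof of Theorem \ref{globalthm}:}
Let $K\ge1$ be a parameter of the analysis, and put $\hat k_{ij}:=\max\{k_{ij},K\}$ on the links. Denote by $H(t)$ the restriction of $L(\hat k)\otimes I_p$ to the vectors whose $N$ blocks sum to zero. Then $H$ is locally absolutely continuous, $H\ge K\lambda_*I$ and $\dot H\ge0$. We split the input as:
\[
u=-H\tilde y+r,\qquad r:=\big(L(\hat k-k)\otimes I_p\big)y.
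\]
The remainder $r$ is square integrable on $[0,t_f)$, since (\ref{update}) gives:
\[
\int_0^{t_f}(K-k_{ij})_+^2\,|y_i-y_j|^2dt\le\frac{(K-k_{ij}(0))_+^3}{3\gamma_{ij}}.
\]
For each model we construct a function $V$ such that, with $c$ and $\alpha$ independent of $K$:
\begin{equation}\label{iss}
|\tilde y|^2\le cV,\qquad\dot V\le-\alpha V+\frac cK\big(|\tilde g|^2+|r|^2\big).
\end{equation}

For (\ref{first}), let $S=S^T>0$ solve $SD+D^TS=I$ and take $V=\tilde y^T(I_N\otimes S)\tilde y$. The inputs sum to zero, so $\dot{\tilde y}=\tilde g+(I_N\otimes D)u$ and
\[
\dot V\le-\tilde y^TH\tilde y+c|\tilde y|\big(|\tilde g|+|r|\big).
\]
Young's inequality gives (\ref{iss}).

For (\ref{second}), let $v:=\dot{\tilde y}$, $\sigma:=v+d\tilde y$ and $w:=\tilde g+r$. Then $\dot v=-dv-H\tilde y+w$ and $\dot\sigma=-H\tilde y+w$. We take:
\[
V=2|\tilde y|^2+v^TH^{-1}v+\sigma^TH^{-1}\sigma.
\]
Since $\frac{d}{dt}H^{-1}=-H^{-1}\dot HH^{-1}\le0$, differentiation yields:
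\[
\dot V\le-2d\big(|\tilde y|^2+v^TH^{-1}v\big)+2(v+\sigma)^TH^{-1}w.
\]
The first term is at most $-\alpha V$, because $\sigma^TH^{-1}\sigma\le2v^TH^{-1}v+2d^2|\tilde y|^2/\lambda_*$. The second is at most $4V^{1/2}|w|/(K\lambda_*)^{1/2}$. Young's inequality again gives (\ref{iss}).

Let $Y(t):=\max_{[0,t]}|\tilde y|$. Integrating (\ref{iss}) and using Assumption \ref{gain}, we find:
\[
Y(t)^2\le c_K+\frac cK\big(a+bY(t)\big)^2,
\]
where $c_K$ accounts for $V(0)$ and $\int_0^{t_f}|r|^2dt$. Fixing $K\ge\max\{1,4cb^2\}$ shows that $\tilde y$ is bounded on $[0,t_f)$. Hence $\tilde g$, $\dot k$, $\dot H$ and $r$ are bounded as well. If $t_f$ were finite, then $k$ and $u$ would be bounded, and the linear growth of $q_i$ and $g_i$ would bound $x$, contradicting maximality. Thus $t_f=\infty$.

For (\ref{second}) we must also bound $v$. The function $U:=2\tilde y^TH\tilde y+|v|^2+|\sigma|^2$ satisfies:
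\[
\dot U=-2d\big(\tilde y^TH\tilde y+|v|^2\big)+2\tilde y^T\dot H\tilde y+2(v+\sigma)^Tw\le-\alpha U+c,
\]
so $v$ is bounded.

Now regard $\tilde g_i(t)$ as a given bounded function of time. For (\ref{first}), the variables $\tilde y_i$ form a bounded solution of a network (\ref{sys})-(\ref{update}) with $B=D$, $C=I$ and $\nu=1$. For (\ref{second}), the pairs $(\tilde y_i,v_i)$ do so with $B=[0\ \ I]^T$, $C=[I\ \ 0]$ and $\nu=2$. Assumption \ref{eig} holds in both cases, and Theorem \ref{odethm}(i) gives $\tilde y\to0$ and (\ref{edge})-(\ref{rate}).

Finally, (\ref{iss}) and (\ref{l2}) imply $\int_0^t|\tilde y|^2ds\le c_K+(cb'/K)\int_0^t|\tilde y|^2ds$ for every $K\ge1$. For large $K$ this shows that $\tilde y$ is square integrable, so the weights converge by (\ref{update}). \hfill$\Box$
\smallskip

\begin{remark}\label{verify}
Suppose $q_i=q(t,z_i,y_i)$ and $g_i=g_0(t,z_i,y_i)+\delta_i(t,x_i)$, where the $\delta_i$ are bounded and $q,g_0$ are globally Lipschitz in $(z,y)$, uniformly in $t$. Suppose also that
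\[
(z-z')^TP_0\big(q(t,z,y)-q(t,z',y)\big)\le-|z-z'|^2
\]
for some $P_0=P_0^T>0$. Then $Z:=(z_i-z_j)^TP_0(z_i-z_j)$ satisfies $\dot Z\le-\alpha Z+c|\tilde y|^2$. This implies Assumption \ref{gain}, and it implies (\ref{l2}) when the $\delta_i$ vanish.

The mismatch between nodes need not be bounded. For example, let $\dot y_i=a_iy_i+\delta_i+u_i$ with $\delta_i$ bounded and $\sum_ia_i<0$. The average $\bar y$ obeys a stable linear equation driven by $\tilde y$ and the $\delta_i$, so Assumption \ref{gain} holds even if some nodes are unstable. \hfill$\Box$
\end{remark}

\begin{example}
Consider nonidentical Lorenz systems coupled through their third variables:
\[
\dot a_i=\sigma_i(b_i-a_i),\qquad\dot b_i=\rho_ia_i-b_i-a_iy_i,\qquad\dot y_i=a_ib_i-\beta_iy_i+u_i,
\]
with $\sigma_i,\beta_i>0$, $\rho_i>1$ and $k_{ij}(0)\ge0$. The Jacobian at the origin has a positive eigenvalue with an eigenvector in $\ker C$. Condition (\ref{ofp}) therefore fails on every set containing the origin, even for identical nodes.

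Boundedness follows from a semipassivity argument as in \cite{pogromsky}. For $\rho>\max_i\rho_i$, the function
\[
V=\frac12\sum_i\Big(\frac{\rho-\rho_i}{\sigma_i}\,a_i^2+b_i^2+(y_i-\rho)^2\Big)
\]
satisfies $\dot V\le-\sum_i\big((\rho-\rho_i)a_i^2+b_i^2+\beta_iy_i(y_i-\rho)\big)\le c-\alpha V$. By Theorem \ref{odethm}, $y_i-y_j\to0$ from every initial state, and the mean of $|\tilde y|^2$ over $[0,t]$ is $O(t^{-2/3})$.
\end{example}

\begin{example}
Consider forced pendula joined by adaptive springs:
\[
\ddot y_i+d\dot y_i=-a_i\sin y_i+\tau_i(t)+u_i,\qquad y_i\in\R,
\]
with $d>0$ and bounded measurable torques $\tau_i$. Here $CB=0$, whereas (\ref{ofp}) would force $CB=B^TPB>0$. Assumption \ref{gain} holds with $b=0$, so the angles synchronize from every initial condition and the weights are $O(t^{1/2})$. If the pendula and the torques are identical, then (\ref{l2}) holds and the weights converge.
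\end{example}

\section{Reaction-Diffusion PDEs}

We now replace the graph with a bounded, connected domain $\Omega$ of any dimension, with smooth boundary and outward normal $\hat n$. The reaction term may depend on time and on the position $\xi\in\Omega$:
\begin{align}
\frac{\partial x}{\partial t}&=f(t,\xi,x)+\sum_{\ell=1}^pB_\ell\,\nabla\cdot(k\nabla y_\ell),\qquad y=Cx,\qquad\nabla y_\ell\cdot\hat n=0\ \text{ on }\partial\Omega,\label{pde}\\
\frac{\partial k}{\partial t}&=\gamma(\xi)\,|\nabla y|^2.\label{pdeupdate}
\end{align}
Here $B_\ell$ is the $\ell$th column of $B$, $|\nabla y|^2:=\sum_\ell|\nabla y_\ell|^2$, and $\gamma$ is continuous and positive on $\overline\Omega$. The function $f$ is continuous, and is bounded uniformly in $(t,\xi)$ when $x$ ranges over a bounded set. By a classical solution we mean one for which $x$, $k$, their first derivatives, and the second spatial derivatives of $y$ are continuous on $[0,\infty)\times\overline\Omega$. As in \cite{shafi}, we do not address the existence of such solutions. A tilde now denotes the deviation from the spatial average, and $\|\cdot\|$ is the norm of $L_2(\Omega)$.

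The freezing argument is not available here, because a bound on $x$ does not bound $\partial k/\partial t$. We use an indefinite quadratic form instead. This requires $\nu\le2$, and we leave the case $\nu\ge3$ open. By Remark \ref{compare}, the result covers every scalar output with $B\ne0$, and all of its conditions on $B$ and $C$ hold when $PB=C^T$.

\begin{theorem}\label{pdethm}
Suppose Assumption \ref{eig} holds with $\nu\le2$. Then every classical solution of (\ref{pde})-(\ref{pdeupdate}) for which $x$ is bounded satisfies:
\begin{equation}\label{pdesync}
\lim_{t\to\infty}\|\tilde y(t)\|=0,\qquad\int_0^t\|\nabla y(s)\|^2ds\le c\,(1+t)^{\nu/(\nu+2)}.
\end{equation}
If, in addition, $A$ is diagonalizable with nonnegative real eigenvalues and $k(0,\cdot)>0$ on $\overline\Omega$, then $\tilde y(t,\xi)\to0$ uniformly in $\xi$. \hfill$\Box$
\end{theorem}

\noindent{\bf Proof of Theorem \ref{pdethm}:}
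After a linear change of the state, which leaves $y$ unchanged, we may write $x=(x_1,x_2,x_0)$ and $A=\diag(A_1,A_2,A_0)$, where $-A_1$ and $A_2$ are Hurwitz and $A_0^2=0$. Some of these blocks may be absent. Choose symmetric $S_1,S_2>0$ with $S_1A_1+A_1^TS_1=I$ and $S_2A_2+A_2^TS_2=-I$, and define:
\[
Q:=\diag\Big(S_1,\,-S_2,\,\tfrac12(A_0+A_0^T)\Big),\qquad\Gamma:=QA+A^TQ=\diag(I,\,I,\,A_0^TA_0).
\]
Since $\Gamma\ge0$ and $\ker\Gamma=\ker A=\ker C$, we have:
\begin{equation}\label{equiv}
\alpha\,C^TC\le\Gamma\le c\,C^TC.
\end{equation}
Let $G(t):=\|\nabla y(t)\|^2$ and, for $K\ge0$, let $\rho_K(t):=\int_\Omega(K-k)_+|\nabla y|^2d\xi$. In what follows, $c$ and $\alpha$ are independent of $K$. Integrating first in time and using (\ref{pdeupdate}), we get:
\begin{equation}\label{rho}
\int_0^\infty\rho_K\,dt\le\int_\Omega\frac{(K-k(0,\xi))_+^2}{2\gamma(\xi)}\,d\xi\le c\,(1+K)^2.
\end{equation}

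Consider the bounded function $V:=\int_\Omega\tilde x^TQ\tilde x\,d\xi$. Using $\int_\Omega\tilde x\,d\xi=0$ and integrating by parts with the boundary condition, we find:
\[
\dot V=2\int_\Omega\tilde x^TQf\,d\xi-\int_\Omega k\sum_j\Big(\frac{\partial x}{\partial\xi_j}\Big)^T\Gamma\,\frac{\partial x}{\partial\xi_j}\,d\xi
\le c\|Q\tilde x\|-\alpha KG+c\rho_K.
\]
The inequality follows from (\ref{equiv}), together with $k_+\ge K-(K-k)_+$ and $(-k)_+\le(K-k)_+$. Thus, for $0\le s\le t$:
\begin{equation}\label{energy}
K\int_s^tG\,d\tau\le c+c\int_s^t\big(\|Q\tilde x\|+\rho_K\big)\,d\tau.
\end{equation}

For $K\ge1$, (\ref{rho}) and (\ref{energy}) give $K\int_0^tG\,d\tau\le c(K^2+t)$. The choice $K=(1+t)^{1/2}$ proves the integral bound in (\ref{pdesync}) for $\nu=2$. If $\nu=1$, then $A_0=0$, so $\|Q\tilde x\|\le c\|\tilde y\|\le cG^{1/2}$ by (\ref{equiv}) and the Poincar\'e inequality. Young's inequality then gives $K\int_0^tG\,d\tau\le c(K^2+t/K)$, and we choose $K=(1+t)^{1/3}$.

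Next, (\ref{rho}) and (\ref{energy}) show that $\limsup_{t\to\infty}\int_{t-1}^{t+1}G\,d\tau\le c/K$ for every $K>0$. Hence:
\begin{equation}\label{window}
\lim_{t\to\infty}\int_{t-1}^{t+1}(G+\rho_0)\,d\tau=0.
\end{equation}
To pass from time averages to a limit, define:
\[
W_1:=\int_\Omega\big(\tilde x_1^TS_1\tilde x_1+|A_0\tilde x_0|^2\big)d\xi,\qquad W_2:=\int_\Omega\tilde x_2^TS_2\tilde x_2\,d\xi.
\]
By (\ref{equiv}) and the Poincar\'e inequality, $\alpha\|\tilde y\|^2\le W_1+W_2\le cG$. The equation for $A_0x_0$ has no diffusion term, because $A_0^2=0$. Integration by parts therefore gives:
\[
\dot W_1\le c-\int_\Omega k|\nabla x_1|^2d\xi\le c\,(1+\rho_0),\qquad
\dot W_2\ge-c+\int_\Omega k|\nabla x_2|^2d\xi\ge-c\,(1+\rho_0).
\]
For $0<h\le1$, compare $W_1(t)$ with its average over $[t-h,t]$, and $W_2(t)$ with its average over $[t,t+h]$:
\[
W_1(t)+W_2(t)\le ch+\frac ch\int_{t-1}^{t+1}(G+\rho_0)\,d\tau.
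\]
Letting $t\to\infty$ with (\ref{window}), and then $h\to0$, completes the proof of (\ref{pdesync}).

It remains to prove uniform convergence under the additional hypotheses. The matrices $C$ and $A$ have the same row space, which is now spanned by left eigenvectors $e^T$ of $A$ with eigenvalues $\mu>0$. For such a vector, $\varphi:=e^T\tilde x$ satisfies $\|\varphi(t)\|\to0$, the Neumann condition, and
\[
\frac{\partial\varphi}{\partial t}\le\mu\nabla\cdot(k\nabla\varphi)+c_1
\]
for some constant $c_1\ge0$. Since $e$ may be replaced with $-e$, it suffices to show that $\limsup_{t\to\infty}\max_\xi\varphi\le0$. We use De Giorgi's iteration \cite{lsu}, in a form that needs only the lower bound $k\ge\min_\xi k(0,\xi)>0$ and no upper bound on $k$.

Fix $0<\epsilon\le1\le t$. For $s\in[t-\epsilon,t]$ and $m=0,1,\dots$, define:
\[
\psi_m(s):=\big(\varphi(s)-c_1(s-t+\epsilon)-\epsilon(1-2^{-m})\big)_+,\qquad t_m:=t-\epsilon2^{-m},\qquad U_m:=\|\psi_m(t_m)\|^2.
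\]
Integration by parts gives $\frac{d}{ds}\|\psi_m\|^2\le-\alpha\|\nabla\psi_m\|^2$. Hence there is a time $s\in[t_m,t_{m+1}]$ at which
\[
\|\psi_m(s)\|^2+\|\nabla\psi_m(s)\|^2\le c\,2^mU_m/\epsilon.
\]
Choose $\delta>0$ such that $H^1(\Omega)$ embeds in $L_{2+2\delta}(\Omega)$. Since $\psi_m>\epsilon2^{-m-1}$ wherever $\psi_{m+1}>0$, we obtain:
\[
U_{m+1}\le\|\psi_{m+1}(s)\|^2\le\Big(\frac{2^{m+1}}{\epsilon}\Big)^{2\delta}\int_\Omega\psi_m(s)^{2+2\delta}d\xi\le M^{m+1}U_m^{1+\delta},
\]
where $M>1$ depends on $\epsilon$ but not on $t$ or $m$. By induction, $U_m\le M^{-m/\delta}U_0$ whenever $U_0^\delta\le M^{-1-1/\delta}$. This condition holds for all large $t$, because $U_0\le\|\varphi(t-\epsilon)\|^2$. For such $t$ we have $\|\psi_m(t)\|^2\le U_m\to0$ as $m\to\infty$, which means that $\varphi(t,\cdot)\le(1+c_1)\epsilon$. As $\epsilon$ is arbitrary, the proof is complete. \hfill$\Box$

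\end{document}
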